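# Exact Causal Discovery by Linear Programs of Polynomial Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score-based causal discovery with in-degree at most $k$ is a linear program over the degree-bounded characteristic imset polytope, which has polynomial dimension but exponentially many facets. We give an explicit relaxation of this polytope, of polynomial size and independent of the data, which is exact on a large class of statistical models. For Gaussian models that are stable and strongly faithful, $O(\log n)$ samples suffice for the penalized likelihood to have a unique optimum over the relaxation, and this optimum is the imset of the true graph. No skeleton, node order or treewidth bound is assumed, and no rounding or branching is used. The same holds for discrete models of bounded degree with weak interactions. After a screening step, the program needs only $O(n^{k+1})$ variables and $O(n)$ equations.

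## 1. Introduction

A directed acyclic graph (DAG) $\mathcal G$ on $V=[n]$ describes a random vector $X$ in which each variable is generated from its parents. The distribution of $X$ is *Markov* to $\mathcal G$ if its density has the form
$$p(\omega)=\prod_{v\in V}p(\omega_v\mid \omega_{\mathrm{pa}(v)}).$$
*Causal discovery* asks for $\mathcal G$ given samples of $X$. Observations determine at most the Markov equivalence class of $\mathcal G$. This class is usually estimated either by conditional independence tests, as in the PC algorithm [15], or by optimizing a penalized likelihood, as in Greedy Equivalence Search [3].

Studený, Hemmecke and Lindner [16, 8] encoded each class by a $0/1$ vector $\mathbf c_{\mathcal G}$, its *characteristic imset*, and showed that the usual scores are affine functions of this vector. Coons, Hollering and Chakrabarty Paul [4] recently proposed to optimize over
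$$\mathrm{CIM}_{n,k}=\mathrm{conv}(\mathbf c_{\mathcal H}:\mathcal H\in\mathfrak G_{n,k}),$$
where $\mathfrak G_{n,k}$ is the set of DAGs on $V$ with in-degree at most $k$. This polytope has dimension $O(n^{k+1})$, so one may hope that causal discovery becomes a small linear program. They identify $\mathrm{CIM}_{n,1}$ as a matroid polytope. For $k=2$, however, they find exponentially many facets, and their list is already incomplete for $n=5$. Optimizing an arbitrary score is NP-hard for $k\ge2$ [2].

Earlier work meets this difficulty in two ways. Exact descriptions are known when a node order is given [20], or when the skeleton is a given tree [9]. Without such information, one starts from a relaxation based on cluster inequalities [10] or ordering variables [12], and then branches. The cluster relaxation has exponentially many constraints and an NP-hard separation problem, and its optimum need not be integral [5]. To our knowledge, no linear relaxation of polynomial size has been proved to recover a graph of in-degree $k\geq 2$ from its likelihood score when both the skeleton and the order are unknown.

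We prove such a theorem for every $k$. The relaxation $\mathrm{LOC}^m_{n,k}$ consists of consistent distributions on the orders of $m$-element sets, in the manner of Sherali and Adams [14], and has $O(n^{m+k})$ variables. Suppose that the data come from a strongly faithful Gaussian model whose covariance stays bounded when edges are weakened or nodes are removed. Theorem 3.3 shows that for a constant $m$, a small constant penalty per edge and $O(\log n)$ samples, the unique optimum over $\mathrm{LOC}^m_{n,k}$ is $\mathbf c_{\mathcal G}$ with high probability. The coefficients of the model need not be small, and its skeleton may be an expander. The theorem also covers discrete models with weak interactions.

Under assumptions of this kind, the PC algorithm is already known to recover the class in polynomial time [11]. The penalized likelihood estimator is also known to be consistent in high dimensions under related conditions [18]. The new point is that a single small linear program computes this estimator exactly. Its dual solution then certifies that no DAG in $\mathfrak G_{n,k}$ has a better score, and the certificate can be checked without trusting any assumption on the data.

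The proof builds a dual solution from a potential function on sets of nodes. Such potentials are related to the heuristics used in shortest path formulations of structure learning [21], and the plan of certifying a planted vertex locally is familiar from linear programming decoding [7]. We obtain the Gaussian potential by Barvinok's interpolation method [1, 13]. A uniform approximation is not enough, because its errors add up over all $n$ nodes and would only give an approximate optimum. The main step is to charge every error to a place where the candidate order contradicts the true graph.

Section 2 fixes notation and assumptions. Section 3 defines the relaxation and states the main theorems. Section 4 reduces exactness to the existence of a local potential, and Sections 5 and 6 construct potentials for Gaussian and discrete models. Section 7 passes to finite samples, and Section 8 lists some open problems.

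## 2. Preliminaries

### 2.1. Imsets and Scores

We write $[\,\cdot\,]$ for the indicator of a statement, and $S\cup v$ for $S\cup\{v\}$. For a DAG $\mathcal H$ and a nonempty $T\subseteq V$, put $\mathbf c_{\mathcal H}(T)=1$ if some $v\in T$ has $T\setminus v\subseteq \mathrm{pa}_{\mathcal H}(v)$, and $\mathbf c_{\mathcal H}(T)=0$ otherwise. By acyclicity there is at most one such $v$. As a point of $\mathrm{CIM}_{n,k}$, the vector $\mathbf c_{\mathcal H}$ has the coordinates $T$ with $2\le|T|\le k+1$.

An *unshielded triple* is a path $u-w-v$ of the skeleton with $u,v$ nonadjacent. It is a *collider* if $u\to w\leftarrow v$.

**Theorem 2.1** ([19, 16, 8]). *For two DAGs on $V$, the following are equivalent:*

1. *the same distributions are Markov to both;*
2. *they have the same skeleton and the same unshielded colliders;*
3. *they have the same characteristic imset.*

All set functions below vanish on $\emptyset$. For a set function $h$ and $v\notin S$, write $h(v\mid S)=h(S\cup v)-h(S)$. Define the Möbius coefficients $\mu_h$ by $h(S)=\sum_{T\subseteq S}\mu_h(T)$. Then $h(v\mid P)=\sum_{T\subseteq P}\mu_h(T\cup v)$, and so every DAG $\mathcal H$ satisfies
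$$h^{\mathcal H}(S):=\sum_{v\in S}h(v\mid \mathrm{pa}_{\mathcal H}(v)\cap S)=\sum_{\emptyset\ne T\subseteq S}\mathbf c_{\mathcal H}(T)\,\mu_h(T).\tag{2.1}$$

The *entropy function* of a discrete vector $X$ is the Shannon entropy $h(S)$ of $X_S$. For a centered Gaussian vector with covariance $\Sigma$, it is $h(S)=\frac12\log\det\Sigma_{SS}$. In both cases $h(v\mid S)$ is nonincreasing in $S$, and the conditional mutual information is
$$I(u;v\mid P)=h(v\mid P)-h(v\mid P\cup u).$$
We write $\hat h$ for the entropy function computed from the empirical distribution or the sample covariance.

Up to an additive constant, the maximized log-likelihood of $\mathcal H$ per sample is $-\hat h^{\mathcal H}(V)$. Given a penalty $\gamma>0$ per edge, define
$$\ell_h(\mathbf x)=\sum_{2\le|T|\le k+1}\mu_h(T)\,x_T+\gamma\sum_{|T|=2}x_T .$$
By (2.1),
$$h^{\mathcal H}(V)+\gamma|E(\mathcal H)|=\sum_v h(\{v\})+\ell_h(\mathbf c_{\mathcal H})\qquad(\mathcal H\in\mathfrak G_{n,k}).$$
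Penalized maximum likelihood is therefore the minimization of $\ell_{\hat h}$ over $\mathrm{CIM}_{n,k}$.

### 2.2. Assumptions on the Model

From now on, $X$ is Markov to $\mathcal G\in\mathfrak G_{n,k}$. Distances, diameters and the balls $\mathrm{Ball}(v,r)$ refer to the skeleton of $\mathcal G$.

**Definition 2.2.** The model is *$\lambda$-faithful* if $I(u;v\mid P)\ge\lambda$ whenever $P\subseteq V\setminus\{u,v\}$, $|P|\le k$, and one of the following holds:

1. $u$ and $v$ are adjacent;
2. some unshielded triple $u-w-v$ is a collider and $w\in P$;
3. some unshielded triple $u-w-v$ is not a collider and $w\notin P$.

This is a form of the *restricted strong faithfulness* of [17], in which only conditioning sets of size at most $k$ occur. It is weaker than strong faithfulness.

A Gaussian model has the form $X=BX+\varepsilon$ with independent errors, where $B_{vu}\neq0$ only if $u\to v$. Rescaling the variables changes neither $\ell_h$ nor $\ell_{\hat h}$, so in the analysis we take all error variances to be $1$. For $C\subseteq V$, let $B_C$ be obtained from $B$ by setting the rows and columns outside $C$ to zero. Matrix norms are operator norms.

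**Definition 2.3.** A Gaussian model is *$\kappa$-stable* if $\|B\|\le\kappa$ and $\|(\mathrm{Id}-sB_C)^{-1}\|\le\kappa$ for all $s\in[0,1]$ and $C\subseteq V$.

**Example 2.4.** The expansion $(\mathrm{Id}-sB_C)^{-1}=\sum_i s^iB_C^i$ gives three sufficient conditions.

1. Every model with $\|B\|\le 1-1/\kappa$ is $\kappa$-stable.
2. If $B$ is entrywise nonnegative, then $\|\Sigma\|\le\kappa^2$ suffices. Indeed, $(\mathrm{Id}-B)^{-1}$ has norm $\|\Sigma\|^{1/2}$ and dominates entrywise all matrices in the definition. The same holds for polytrees, whose coefficients can be made nonnegative by changing signs of variables.
3. If all directed paths have at most $L$ edges, then the model is stable with $\kappa=\sum_{i=0}^{L}\|B\|^i$, however large the coefficients are.

**Definition 2.5.** A discrete model is *$\eta$-weak* if there are strictly positive distributions $\nu_v$ such that $p(\omega_v\mid \omega_{\mathrm{pa}(v)})=\nu_v(\omega_v)(1+f_v(\omega))$ with $|f_v|\le\eta$.

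## 3. Local Relaxations of $\mathrm{CIM}_{n,k}$

A DAG can be specified by an order of $V$ and a choice of parents among the predecessors of each node. Our relaxation asks for these choices only on small sets.

**Definition 3.1.** A *window* is a pair $(v,\Lambda)$ with $v\in\Lambda\subseteq V$. A *configuration* of this window is a linear order on $\Lambda$ together with a set $P\subseteq V\setminus v$, such that $|P|\le k$ and every element of $P\cap\Lambda$ precedes $v$.

Let $\mathcal W$ be a family of windows that contains at least one window for each $v$. Choose a probability distribution on the configurations of each window, subject to two conditions.

1. Any two windows $(v,\Lambda)$ and $(v',\Lambda')$ induce the same distribution on orders of $\Lambda\cap\Lambda'$.
2. All windows with the same node $v$ induce the same distribution $\Pr_v$ on $P$.

Then $\mathrm{LOC}_{n,k}(\mathcal W)$ is the set of all resulting vectors
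$$x_T=\sum_{v\in T}\Pr\nolimits_v(T\setminus v\subseteq P).$$
We write $\mathrm{LOC}^m_{n,k}$ when $\mathcal W$ consists of all windows with $|\Lambda|\le m$.

The probabilities of the configurations are nonnegative variables, and all other conditions are linear equations. For fixed $m$ and $k$, the program for $\mathrm{LOC}^m_{n,k}$ has $O(n^{m+k})$ variables and polynomially many equations. A DAG $\mathcal H\in\mathfrak G_{n,k}$ with a topological order gives a point mass on each window, and the resulting vector is $\mathbf c_{\mathcal H}$. Hence
$$\mathrm{CIM}_{n,k}\subseteq\mathrm{LOC}_{n,k}(\mathcal W).$$

**Example 3.2.** Let $k=2$ and $|\Lambda|\le m$. Every $\mathbf x\in\mathrm{LOC}^m_{n,2}$ satisfies
$$\sum_{\{i,j\}\subseteq\Lambda}x_{ij}-\sum_{\{i,j,l\}\subseteq\Lambda}x_{ijl}=\sum_{v\in\Lambda}\Pr\nolimits_v(P\cap\Lambda\ne\emptyset)\le|\Lambda|-1,$$
because $P\cap\Lambda$ is empty whenever $v$ comes first in $\Lambda$. These are the clique facets of [4, Section 6].

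We can now state the main result.

**Theorem 3.3.** *Fix $k\ge1$, $\lambda>0$, and one of the following classes of models.*

- **(G)** *The $\kappa$-stable Gaussian models. In this case put $d=\lceil\kappa^4/(1-e^{-2\lambda})\rceil$.*
- **(D)** *The $\eta(d)$-weak discrete models with at most $q$ states per variable and maximum degree at most $d$. Here $d\geq1$, and $\eta(d)>0$ is defined in (6.1).*

*For every penalty $0<\gamma\le\lambda/(d+1)$ there are constants $m,C_0,c>0$, independent of $n$, with the following property. Let $n\ge2$ and $0<\delta<1$, and draw $N\ge C_0\log(n/\delta)$ independent samples from a $\lambda$-faithful model in the class with graph $\mathcal G\in\mathfrak G_{n,k}$. Then with probability at least $1-\delta$,*
$$\ell_{\hat h}(\mathbf x)-\ell_{\hat h}(\mathbf c_{\mathcal G})\ \ge\ c\,\|\mathbf x-\mathbf c_{\mathcal G}\|_1\qquad\text{for all }\mathbf x\in\mathrm{LOC}^m_{n,k}.\tag{3.1}$$
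*In particular, $\mathbf c_{\mathcal G}$ is the unique minimizer of $\ell_{\hat h}$ over $\mathrm{LOC}^m_{n,k}$.*

If the windows may depend on the data, then the exponent no longer depends on the parameters of the model.

**Theorem 3.4.** *In the setting of Theorem 3.3, let $\Gamma$ be the graph which joins two nodes when their empirical mutual information is at least $\lambda/2$. There is a constant $r$ such that, on the same event, (3.1) holds on $\mathrm{LOC}_{n,k}(\mathcal W)$, where $\mathcal W$ consists of the $n$ windows $(v,\Lambda_v)$ with $\Lambda_v$ the ball of radius $r+4$ around $v$ in $\Gamma$. This program has $O(n^{k+1})$ nonnegative variables and $O(n)$ equations.*

The screening does not restrict the parent sets, so the smaller program still certifies optimality over all of $\mathfrak G_{n,k}$. Both theorems are proved in Section 7.

## 4. Exactness from Local Potentials

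Throughout this section, the skeleton of $\mathcal G$ has maximum degree at most $d\geq 1$. The *defect* of a set function $h$ is
$$R_h=h^{\mathcal G}-h.$$
If $h$ is the entropy function of a distribution Markov to $\mathcal G$, then $R_h(V)=0$. Adding $v$ to $S$ affects only the terms of $h^{\mathcal G}(S)$ that belong to $v$ and its children. Hence
$$R_h(v\mid S)\text{ is a signed sum of at most }2d+2\text{ terms of the form }h(u\mid S').\tag{4.1}$$

Given a linear order $\sigma$ on $V$, let $S_v$ be the set of predecessors of $v$, and let $Q_v$ be the set of neighbors of $v$ in $S_v$. Let $\mathcal G^\sigma$ be the DAG with parent sets $Q_v$. It has the same skeleton as $\mathcal G$. Call an unshielded triple *wrong* if it is a collider in exactly one of $\mathcal G$ and $\mathcal G^\sigma$.

The later of the two endpoints of a wrong triple is a *fault*. Let $D$ be the set of faults, let $C=V\setminus D$, and let $D^+$ be the set of nodes within distance $2$ of $D$. Whether $w\in D$ depends only on the order on $\mathrm{Ball}(w,2)$, and whether $w\in D^+$ depends only on the order on $\mathrm{Ball}(w,4)$. For a DAG $\mathcal H$, let $\mathcal H_C$ be the DAG on $V$ obtained by deleting all edges that meet $D$.

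**Example 4.1.** Let $\mathcal G$ be the chain $1\to2\to\cdots\to n$, and let $\sigma$ begin with $1,n$ and then grow two intervals toward each other. The only wrong triple is centered at the last node of $\sigma$, so there is one fault. For $S=\{1,\dots,a\}\cup\{b,\dots,n\}$ with $b>a+1$, we have $R_h(S)=I(a;b)$. Thus the defect accumulates while the intervals grow, and it returns to zero next to the fault. It accumulates through distant pairs of nodes, which a window around $v$ cannot follow.

The next lemma describes the steps away from the faults in general.

**Lemma 4.2.** *Let $v\notin D^+$.*

1. *For $T\subseteq S_v$ we have $\mathbf c_{\mathcal G}(T\cup v)=[T\subseteq Q_v]$. Consequently, every real or complex set function $h$ satisfies $h^{\mathcal G}(v\mid S_v)=h(v\mid Q_v)$ and $R_h(v\mid S_v)=h(v\mid Q_v)-h(v\mid S_v)$.*
2. *Under every distribution Markov to $\mathcal G_C$, the variable $X_v$ is independent of $X_{S_v\setminus Q_v}$ given $X_{Q_v}$.*

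*Proof.* No wrong triple lies inside $C$. By Theorem 2.1, the DAGs $\mathcal G_C$ and $(\mathcal G^\sigma)_C$ are Markov equivalent and have the same imset. Since $\mathrm{Ball}(v,2)\subseteq C$, the parent set of $v$ in $(\mathcal G^\sigma)_C$ is $Q_v$. As $\sigma$ is a topological order of this DAG, (2) follows.

If $\mathbf c_{\mathcal G}(T\cup v)$ or $\mathbf c_{\mathcal G^\sigma}(T\cup v)$ equals $1$, then $T\cup v\subseteq\mathrm{Ball}(v,2)\subseteq C$. So these two numbers are always equal. The second is $[T\subseteq Q_v]$, because $v$ is the last element of $T\cup v$. The rest of (1) follows from (2.1). $\square$

We will replace the defect by a local approximation. Away from the faults the defect of an entropy function is nondecreasing, and we ask that any failure of this property in the approximation be paid for by nearby faults.

**Definition 4.3.** An *$(r,\epsilon)$-potential* for a model with entropy function $h$ is a real set function $\Phi$ with the following properties.

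- **(P1)** $\Phi(V)=0$, and $\mu_\Phi(T)=0$ whenever $T$ has diameter greater than $r$.
- **(P2)** $|\Phi(v\mid S)-R_h(v\mid S)|\le\epsilon$ for all $S$ and $v\notin S$.
- **(P3)** There are weights $a_{vw}\ge0$, which vanish when $\mathrm{dist}(v,w)>r$ and satisfy $\sum_v a_{vw}\le\epsilon$ for every $w$, such that for every order $\sigma$ and every $v\notin D^+$,
$$\Phi(v\mid S_v)\ge-\sum_{w\in D^+}a_{vw}.$$

**Theorem 4.4.** *Suppose that the model is $\lambda$-faithful, that $0<\gamma\le\lambda/(d+1)$, and that there is an $(r,\epsilon)$-potential with $\epsilon=\gamma/(4(d^2+2))$. Suppose also that $\mathcal W$ contains, for every $v$, a window $(v,\Lambda_v)$ with $\Lambda_v\supseteq\mathrm{Ball}(v,r+4)$. Then every $\mathbf x\in\mathrm{LOC}_{n,k}(\mathcal W)$ satisfies*
$$\ell_h(\mathbf x)-\ell_h(\mathbf c_{\mathcal G})\ge\frac{2\epsilon}{(d+2)2^k}\,\|\mathbf x-\mathbf c_{\mathcal G}\|_1 .$$

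*Proof.* **A local inequality:** Fix an order $\sigma$ on $V$, a node $v$, and a set $P\subseteq S_v$ with $|P|\le k$. Define
$$\chi_v=[\,v\in D\text{ or }P\ne Q_v\,],\qquad\beta_v=[\,v\in D^+\text{ or }P\ne Q_v\,],$$
$$F_v=h(v\mid P)-h^{\mathcal G}(v\mid S_v)+\gamma(|P|-|Q_v|)+\Phi(v\mid S_v).$$
We claim that
$$F_v\ \ge\ \gamma\chi_v-\epsilon\beta_v-\sum_{w\in D^+}a_{vw}.\tag{4.2}$$

If $\beta_v=0$, then $\chi_v=0$, and Lemma 4.2 gives $F_v=\Phi(v\mid S_v)$. In this case (4.2) is (P3).

If $\beta_v=1$, then (P2) gives $F_v\ge J-\epsilon$, where
$$J=h(v\mid P)-h(v\mid S_v)+\gamma(|P|-|Q_v|).$$
It suffices to show that $J\ge\gamma\chi_v$. The difference $h(v\mid P)-h(v\mid S_v)$ is nonnegative, and it is at least $I(u;v\mid P)$ for each $u\in S_v\setminus P$.

*Case 1:* Some $u\in Q_v$ is not in $P$. Then $J\ge\lambda-\gamma d\ge\gamma$.

*Case 2:* $P$ properly contains $Q_v$. Then $J\ge\gamma$.

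*Case 3:* $P=Q_v$ and $v\in D$. Take a wrong triple $u-w-v$ in which $u$ precedes $v$. Then $u\in S_v\setminus P$. If the triple is a collider in $\mathcal G$, it is not one in $\mathcal G^\sigma$, so $w$ precedes $v$ and $w\in P$. Otherwise it is a collider in $\mathcal G^\sigma$, so $w\notin P$. In both situations Definition 2.2 gives $J\ge\lambda\ge\gamma$.

*Case 4:* $P=Q_v$ and $v\notin D$. Then $J\ge0=\gamma\chi_v$.

This proves (4.2). Both sides of (4.2) depend only on $P$ and on the order on $\Lambda_v$. Every configuration of $(v,\Lambda_v)$ extends to an order on $V$ with $P\subseteq S_v$, by placing $V\setminus\Lambda_v$ first. So (4.2) holds for every configuration of this window.

**Summing the left side:** Choose distributions that represent $\mathbf x$. Write $\mathbb E_v$ and $\Pr_v$ for expectation and probability in the window $(v,\Lambda_v)$. A nonempty set $T$ of diameter at most $r+4$ lies in $\Lambda_v$ for each $v\in T$. These windows induce the same random order on $T$, and this order has exactly one last element. Hence
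$$\sum_{v\in T}\Pr\nolimits_v(T\setminus v\subseteq S_v)=1.\tag{4.3}$$

Expanding in Möbius coefficients, we obtain $\sum_v\mathbb E_v\,g(v\mid S_v)=g(V)$ for every set function $g$ whose coefficients are supported on such sets. This applies to $\Phi$, to $h^{\mathcal G}$, and to the number of edges of $\mathcal G$ inside a set. Also, the definition of $\mathbf x$ gives
$$\sum_v\mathbb E_v\big(h(v\mid P)+\gamma|P|\big)=\sum_vh(\{v\})+\ell_h(\mathbf x).$$
Since $\Phi(V)=0$, it follows that
$$\sum_v\mathbb E_vF_v=\ell_h(\mathbf x)-\ell_h(\mathbf c_{\mathcal G}).$$

**Summing the right side:** Put $\chi=\sum_v\mathbb E_v\chi_v$ and $\beta=\sum_v\mathbb E_v\beta_v$. We have
$$\beta_v\le\chi_v+\sum_{u\in\mathrm{Ball}(v,2)}[u\in D].$$
For these $u$, consistency of the windows gives $\Pr_v(u\in D)=\Pr_u(u\in D)\le\mathbb E_u\chi_u$. A ball of radius $2$ has at most $d^2+1$ nodes, so $\beta\le(d^2+2)\chi$.

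In the same way, $\Pr_v(w\in D^+)=\Pr_w(w\in D^+)\le\mathbb E_w\beta_w$ whenever $a_{vw}\ne0$. So the expectations of the last sums in (4.2) add up to at most $\epsilon\beta$. Therefore
$$\ell_h(\mathbf x)-\ell_h(\mathbf c_{\mathcal G})\ge\gamma\chi-2\epsilon\beta\ge2\epsilon\beta.\tag{4.4}$$

**Distance to the true imset:** Every set $T$ with $\mathbf c_{\mathcal G}(T)=1$ has diameter at most $2$. By (4.3),
$$x_T-\mathbf c_{\mathcal G}(T)=\sum_{v\in T}\mathbb E_v\Big([T\setminus v\subseteq P]-\mathbf c_{\mathcal G}(T)\,[T\setminus v\subseteq S_v]\Big).$$
If $\beta_v=0$, the expression in parentheses vanishes for all $T\ni v$, by Lemma 4.2. In any configuration it has absolute value at most $1$, and it is nonzero for at most $2^k+(d+1)2^k$ sets $T\ni v$. Thus $\|\mathbf x-\mathbf c_{\mathcal G}\|_1\le(d+2)2^k\beta$. Together with (4.4), this proves the theorem. $\square$

## 5. A Potential for Each Stable Gaussian Model

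This section is devoted to the following result.

**Theorem 5.1.** *For all $\kappa$, $d$ and $\epsilon>0$ there is an $r$ such that every $\kappa$-stable Gaussian model of maximum degree at most $d$ has an $(r,\epsilon)$-potential.*

We deform the model to one with independent variables and truncate the Taylor series of the defect. The truncation error decays exponentially in $r$, but balls of radius $r$ may grow faster than this, so a uniform error bound does not give (P3). We will instead bound the error by squares of covariance entries, whose sums are controlled by an operator norm.

### 5.1. Complex Covariance Matrices

For $K\ge1$, let $\mathcal D_K$ be the set of complex symmetric matrices $A$ with $\|A\|\le K$ and $\mathrm{Re}\,A\succeq\mathrm{Id}/K$. Such a matrix satisfies $\mathrm{Re}(y^*Ay)\ge\|y\|^2/K$ for all complex $y$. Hence $\|A_{SS}^{-1}\|\le K$ for every $S$.

Consider the Schur complement
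$$\pi_A(v\mid S)=A_{vv}-A_{vS}A_{SS}^{-1}A_{Sv}.$$
It equals $y^*Ay$ for the vector with $y_v=1$, $y_S=-A_{SS}^{-1}A_{Sv}$ and all other entries zero. Therefore
$$\mathrm{Re}\,\pi_A(v\mid S)\ge1/K,\qquad|\pi_A(v\mid S)|\le2K^3.\tag{5.1}$$

On the convex set of complex symmetric matrices with $\mathrm{Re}\,A\succ0$, let $h_A(S)$ be the holomorphic branch of $\frac12\log\det A_{SS}$ that vanishes at $A=\mathrm{Id}$. By continuity, $h_A(v\mid S)=\frac12\mathrm{Log}\,\pi_A(v\mid S)$ with the principal logarithm. Write $R_A$ for the defect of $h_A$. By (4.1) and (5.1), the increments $R_A(v\mid S)$ are bounded on $\mathcal D_K$ in terms of $K$ and $d$ alone.

The next lemma says that conditional mutual information vanishes to second order at a conditional independence.

**Lemma 5.2.** *Let $A,A'\in\mathcal D_K$ and $Q\subseteq S\subseteq V\setminus v$. If $A'_{Sv}=A'_{SQ}(A'_{QQ})^{-1}A'_{Qv}$, then*
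$$|h_A(v\mid Q)-h_A(v\mid S)|\le2K^6\sum_{u\in Q\cup v}\|(A-A')\mathbf e_u\|^2 .$$

*Proof.* Let $y_v=1$ and $y_Q=-(A'_{QQ})^{-1}A'_{Qv}$, and let the other entries of $y$ be zero. Then $\|y\|^2\le2K^4$ and $(A'y)_S=0$. Put $\zeta=(A-A')y$, so that $(Ay)_S=\zeta_S$. For both $U=Q$ and $U=S$, completing the square gives
$$\pi_A(v\mid U)=y^\top Ay-\zeta_U^\top A_{UU}^{-1}\zeta_U .$$
The two Schur complements thus differ by at most $2K\|\zeta\|^2$. The logarithm is $K$-Lipschitz on the half-plane $\{\mathrm{Re}\ge1/K\}$, so the left side of the claim is at most $K^2\|\zeta\|^2$. Finally, the Cauchy–Schwarz inequality gives
$$\|\zeta\|^2\le\|y\|^2\sum_{u\in Q\cup v}\|(A-A')\mathbf e_u\|^2.\qquad\square$$

### 5.2. Interpolation

For $s\in[0,1]$ and $C\subseteq V$, stability places the spectrum of
$$(\mathrm{Id}-sB_C)^{-1}(\mathrm{Id}-sB_C)^{-\top}$$
in $[(1+\kappa)^{-2},\kappa^2]$. Changing $s$ by a complex number of modulus at most $\rho\le1/(2\kappa^2)$ changes $(\mathrm{Id}-sB_C)^{-1}$ by at most $2\rho\kappa^3$ in norm. So there are $\rho>0$ and $K$, depending only on $\kappa$, such that the displayed matrix lies in $\mathcal D_K$ for all $C$ and all $s$ in the open complex $\rho$-neighborhood $\Omega$ of $[0,1]$.

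Let $\psi$ be the conformal map from the unit disc onto $\Omega$ with $\psi(0)=0$ and $\psi'(0)>0$. By symmetry, it maps $(-1,1)$ increasingly onto $\Omega\cap\mathbb R$. Hence $\psi(\theta)=1$ for some $\theta\in(0,1)$. Put $\tau=(1+\theta)/2$. For $|z|<1$ define
$$\Theta_C(z)=(\mathrm{Id}-\psi(z)B_C)^\top(\mathrm{Id}-\psi(z)B_C),\qquad\Sigma_C(z)=\Theta_C(z)^{-1}\in\mathcal D_K .$$
We omit the subscript when $C=V$. Then $\Sigma(0)=\mathrm{Id}$, and $\Sigma(\theta)$ is the true covariance. For real $z$, the matrix $\Sigma_C(z)$ is the covariance of a Gaussian model with coefficient matrix $\psi(z)B_C$.

Since $\Sigma(z)=\sum_{a,b\ge0}\psi(z)^{a+b}B^a(B^\top)^b$,
$$\Sigma(z)_{uw}\text{ vanishes at }z=0\text{ to order at least }\mathrm{dist}(u,w).\tag{5.2}$$

Write $\mathsf T_jf$ for the Taylor polynomial of degree $j$ of $f$ at $0$, and $\langle\,\cdot\,\rangle$ for the average over the circle $|z|=\tau$. If $f$ is holomorphic near the disc $|z|\le\tau$, then Cauchy's formula gives
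$$|f(\theta)-(\mathsf T_jf)(\theta)|\le\epsilon_j\,\langle|f|\rangle,\qquad\epsilon_j=\frac{(\theta/\tau)^{j+1}}{1-\theta/\tau}.\tag{5.3}$$

*Proof of Theorem 5.1.* All implied constants depend only on $\kappa$ and $d$. For a large integer $j$, define
$$\Phi(S)=\big(\mathsf T_j\,R_{\Sigma(\cdot)}(S)\big)(\theta).$$
This is real, because $R_{\Sigma(z)}(S)$ is real for real $z$. We verify Definition 4.3 with $r=j+1$.

**Property (P1):** For real $z$, the covariance $\Sigma(z)$ is Markov to $\mathcal G$. So $R_{\Sigma(z)}(V)$ vanishes identically, and $\Phi(V)=0$. Near $z=0$ we have
$$\log\det\Sigma(z)_{SS}=\sum_{a\ge1}\frac{(-1)^{a-1}}a\sum_{u_1,\dots,u_a\in S}\ \prod_{i=1}^a(\Sigma(z)-\mathrm{Id})_{u_iu_{i+1}},$$
where $u_{a+1}=u_1$. The Möbius coefficient at $T$ collects the sequences whose set of entries is $T$. By (5.2), it vanishes at $0$ to order at least the diameter of $T$. By (2.1), the Möbius coefficient of the defect at $T$ is $\mathbf c_{\mathcal G}(T)-1$ times that of $h_{\Sigma(z)}$. Hence $\mu_\Phi(T)=0$ when $T$ has diameter greater than $j$.

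**Property (P2):** The function $R_{\Sigma(z)}(v\mid S)$ is $O(1)$ on the unit disc, and it equals $R_h(v\mid S)$ at $z=\theta$. By (5.3), the error in (P2) is $O(\epsilon_j)$.

**Property (P3):** Fix an order $\sigma$, with its sets $D$, $D^+$ and $C$, and fix $v\notin D^+$. Put $Y=\Theta_C-\Theta$. Every term of an entry $Y_{ab}$ comes from an edge between $a$ and $b$, or from edges $a\to w\leftarrow b$ (possibly with $a=b$), where one of the nodes involved is in $D$. So $Y$ is supported on $D^+\times D^+$. The same is then true of the symmetric matrix
$$M=Y-Y\Sigma_CY,$$
which has norm $O(1)$. Substituting $\Theta=\Theta_C-Y$ shows that $\Theta-\Theta\Sigma_C\Theta=M$. Equivalently,
$$\Sigma=\Sigma_C+\Sigma M\Sigma .$$

We truncate only the two outer factors in the last term. Let $\widetilde\Sigma=\mathsf T_j\Sigma$, and define
$$A(z)=\Sigma_C(z)+\widetilde\Sigma(z)M(z)\widetilde\Sigma(z).$$
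This matrix is symmetric, it is real for real $z$, and $A-\Sigma$ vanishes at $0$ to order at least $j+1$. The Taylor coefficients of $\Sigma$ have norm at most $K$. On $|z|\le\tau$ we therefore have $\|\widetilde\Sigma-\Sigma\|=O(\tau^j)$ and $\|A-\Sigma\|=O(\tau^j)$. So $A(z)\in\mathcal D_{2K}$ on this disc once $j$ is large enough in terms of $\kappa$.

Now consider
$$f(z)=h_{A(z)}(v\mid Q_v)-h_{A(z)}(v\mid S_v).$$
By Lemma 4.2(1), $f$ has the same Taylor polynomial of degree $j$ as $R_{\Sigma(z)}(v\mid S_v)$. Thus $(\mathsf T_jf)(\theta)=\Phi(v\mid S_v)$. Moreover, $f(\theta)\ge0$ because $A(\theta)$ is real and positive definite. By (5.3),
$$\Phi(v\mid S_v)\ge-\epsilon_j\langle|f|\rangle.\tag{5.4}$$

By Lemma 4.2(2), the matrix $A'=\Sigma_C(z)$ satisfies the hypothesis of Lemma 5.2 with $Q=Q_v$ and $S=S_v$ for real $z$. By the identity theorem, it does so for all $z$. Since $M$ is supported on $D^+\times D^+$, we obtain for $|z|\le\tau$
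$$|f(z)|\le2(2K)^6\sum_{u\in\mathrm{Ball}(v,1)}\|\widetilde\Sigma M\widetilde\Sigma\,\mathbf e_u\|^2\le K_1\sum_{u\in\mathrm{Ball}(v,1)}\ \sum_{w\in D^+}|\widetilde\Sigma(z)_{wu}|^2,$$
where $K_1$ depends only on $\kappa$. Hence (5.4) gives the inequality in (P3) with
$$a_{vw}=K_1\epsilon_j\sum_{u\in\mathrm{Ball}(v,1)}\big\langle|\widetilde\Sigma_{wu}|^2\big\rangle .$$

These weights do not depend on $\sigma$. By (5.2), they vanish when $\mathrm{dist}(v,w)>j+1$. Finally,
$$\sum_va_{vw}\le K_1\epsilon_j(d+1)\Big\langle\sum_u|\widetilde\Sigma_{wu}|^2\Big\rangle\le K_1\epsilon_j(d+1)\big\langle\|\widetilde\Sigma\|^2\big\rangle=O(\epsilon_j).$$
Since $\epsilon_j\to0$, all three properties hold for a sufficiently large $j=j(\kappa,d,\epsilon)$. $\square$

## 6. Potentials for Discrete Models

For discrete models we use a cluster expansion, which converges quickly enough to outweigh the growth of balls. Put
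$$b=d^2,\qquad\delta_0=\frac1{3b^22^{b+1}},\qquad\eta=\eta(d)=\frac{\delta_0}{12b^2(d+1)^2}.\tag{6.1}$$

**Theorem 6.1.** *For all $d\geq1$ and $\epsilon>0$ there is an $r$ such that every $\eta(d)$-weak discrete model of maximum degree at most $d$ has an $(r,\epsilon)$-potential.*

Let $\mathrm{fa}(U)$ consist of the nodes of $U$ and their parents. Call two nodes $u,u'$ *linked* if $\mathrm{fa}(u)\cap\mathrm{fa}(u')\ne\emptyset$. Linked nodes are at distance at most $2$, so each node is linked to at most $b$ others. A *cluster* is a nonempty set that is connected under this relation. By walking around a spanning tree, we see that at most $b^{2i}$ clusters of size $i$ contain a given node.

Let $\nu=\prod_v\nu_v$. Fix $S\subseteq V$ and a state $\omega_S$. For $W\subseteq V$ and $t\in\mathbb C$, put
$$Z_W=\mathbb E_\nu\Big(\prod_{u\in W}(1+tf_u)\ \Big|\ \omega_S\Big).$$
The following lemma is an instance of Dobrushin's inductive argument for polymer models [6].

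**Lemma 6.2.** *If $|t|\le\delta_0/\eta$, then $Z_W\ne0$ and $|Z_W/Z_{W\setminus u}-1|\le1/2$ for all $u\in W$.*

*Proof.* We use induction on $|W|$, starting from $Z_\emptyset=1$. Expand the product as a sum over subsets of $W$, and group the subsets containing $u$ by their component $U$ at $u$. Let $\overline U$ consist of $U$ and all nodes linked to it. Conditioned on $\omega_S$, the measure $\nu$ is still a product, so
$$Z_W=Z_{W\setminus u}+\sum_{\substack{U\subseteq W\text{ a cluster}\\u\in U}}\mathbb E_\nu\Big(\prod_{w\in U}tf_w\ \Big|\ \omega_S\Big)\,Z_{W\setminus\overline U}.$$
By induction, $|Z_{W\setminus\overline U}|\le2^{(b+1)|U|}|Z_{W\setminus u}|$. Hence
$$|Z_W/Z_{W\setminus u}-1|\le\sum_{i\ge1}(b^22^{b+1}\delta_0)^i=1/2.\qquad\square$$

*Proof of Theorem 6.1.* For $W\subseteq V$, let $p_W=\nu\prod_{u\in W}(1+f_u)$. This is the model on $\mathcal G$ in which the nodes outside $W$ ignore their parents. Let $R_W$ be the defect of its entropy function, and define
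$$\Delta_U=\sum_{W\subseteq U}(-1)^{|U\setminus W|}R_W,\qquad\text{so that}\qquad R_h=\sum_{U\subseteq V}\Delta_U .$$

**Locality:** Put
$$L_{W,t}(S)=\sum_{\omega_S}\nu(\omega_S)\,Z_W\log Z_W,$$
where $\log Z_W$ is the holomorphic branch that vanishes at $t=0$. Then $L_{W,1}(S)$ is the relative entropy of the $S$-marginal of $p_W$ with respect to that of $\nu$. The entropy function of $p_W$ differs from $-L_{W,1}$ by an additive set function, and additive functions have defect zero. So $R_W$ is the defect of $-L_{W,1}$.

The value $L_{W,1}(S)$ depends only on $S\cap\mathrm{fa}(W)$, and by (2.1) so does $R_W(S)$. If $W$ splits into two parts with no link between them, then $L_{W,1}$ is the sum of the functions for the two parts. It follows that $\Delta_U=0$ unless $U$ is a cluster, and that $\Delta_U(S)$ depends only on $S\cap\mathrm{fa}(U)$. For a cluster $U$, the set $\mathrm{fa}(U)$ has diameter at most $2|U|$.

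**Decay:** For $|t|\le\delta_0/\eta$, Lemma 6.2 gives $|Z_W|\le(3/2)^{|W|}$ and $|\log Z_W|\le|W|$. Hence $|L_{W,t}(S)|\le3^{|W|}$. Let $g(t)$ be obtained from $\Delta_U(v\mid S)$ by replacing each $L_{W,1}$ with $L_{W,t}$. By (4.1), $|g(t)|\le4(d+1)6^{|U|}$ on this disc.

The function $g$ vanishes at $0$ to order at least $|U|$. To see this, give each $f_u$ its own variable $t_u$. The alternating sum over $W$ then retains only the monomials that contain every $t_u$ with $u\in U$. The Schwarz lemma now yields
$$|\Delta_U(v\mid S)|=|g(1)|\le4(d+1)(6\eta/\delta_0)^{|U|}.$$

**The potential:** Let $\Phi=\sum_{|U|\le j}\Delta_U$ and $r=2j$. Property (P1) follows from locality and from $R_W(V)=0$ for all $W$. At most $(d+1)b^{2i}$ clusters $U$ of size $i$ satisfy $v\in\mathrm{fa}(U)$. So the error in (P2) is at most
$$4(d+1)^2\sum_{i>j}\big(2(d+1)^2\big)^{-i}\le\epsilon_j':=4\big(2(d+1)^2\big)^{-j}.$$

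For (P3), take $a_{vw}=\epsilon_j'\,[\mathrm{dist}(v,w)\le2j]$. A ball of radius $2j$ has at most $(d+1)^{2j}$ nodes, so $\sum_va_{vw}\le4\cdot2^{-j}$.

Let $v\notin D^+$. By Lemma 4.2(1), $R_h(v\mid S_v)\ge0$, and so $\Phi(v\mid S_v)\ge-\epsilon_j'$. This proves (P3) if $\mathrm{Ball}(v,2j)$ meets $D^+$. Otherwise, every cluster $U$ that contributes to $\Phi(v\mid S_v)$ has $\mathrm{fa}(U)\subseteq C$. Then $p_W$ is Markov to $\mathcal G_C$ for all $W\subseteq U$, and Lemma 4.2 gives $R_W(v\mid S_v)=0$. Hence $\Phi(v\mid S_v)=0$, and (P3) holds again. It remains to choose $j\geq1$ with $4\cdot2^{-j}\le\epsilon$. $\square$

## 7. Recovery from Samples

*Proof of Theorem 3.3.* We first check the degree bound in case (G). If $u$ and $v$ are adjacent, then $I(u;v)\ge\lambda$, so their squared correlation is at least $1-e^{-2\lambda}$. All variances are at least $1$, and $\sum_u\Sigma_{uv}^2\le\|\Sigma\|^2\le\kappa^4$. Hence $v$ has at most $d$ neighbors.

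Put
$$\epsilon=\frac{\gamma}{4(d^2+2)},\qquad c=\frac{\epsilon}{(d+2)2^k}.$$
Theorem 5.1 or Theorem 6.1 provides an $(r,\epsilon)$-potential with $r\ge1$ independent of $n$. Let $m=(d+1)^{r+4}$, which bounds the size of every ball of radius $r+4$. By Theorem 4.4,
$$\ell_h(\mathbf x)-\ell_h(\mathbf c_{\mathcal G})\ge2c\,\|\mathbf x-\mathbf c_{\mathcal G}\|_1\qquad\text{for all }\mathbf x\in\mathrm{LOC}^m_{n,k}.$$
So (3.1) holds on the event
$$|\mu_{\hat h}(T)-\mu_h(T)|\le c\qquad\text{for all }T\text{ with }2\le|T|\le k+1.\tag{7.1}$$
For (7.1), it suffices that $|\hat h(S)-h(S)|\le c/2^{k+1}$ whenever $|S|\le k+1$.

In case (G), each $\Sigma_{SS}$ has spectrum in $[(1+\kappa)^{-2},\kappa^2]$. By uniform continuity of $\log\det$ near such matrices, it is enough to estimate all entries of $\Sigma$ to a fixed accuracy. In case (D), entropy is uniformly continuous on a simplex, so it is enough to estimate the $O(n^{k+1})$ marginal probabilities to a fixed accuracy.

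By Bernstein's and Hoeffding's inequalities respectively, each estimate fails with probability at most $2e^{-c'N}$, where $c'>0$ does not depend on $n$. A union bound shows that (7.1) has probability at least $1-\delta$ when $N\ge C_0\log(n/\delta)$. $\square$

*Proof of Theorem 3.4.* Keep the constants above and assume (7.1). Since $I(u;v)=-\mu_h(\{u,v\})$, every pairwise mutual information is estimated to within $c\le\epsilon\le\lambda/24$. Hence $\Gamma$ contains the skeleton of $\mathcal G$. So $\Lambda_v\supseteq\mathrm{Ball}(v,r+4)$, and Theorem 4.4 gives (3.1) as before.

Now suppose that $\mathrm{dist}(u,v)>r$. Then $\Phi(v\mid\{u\})=\Phi(v\mid\emptyset)$ by (P1), and (P2) gives
$$I(u;v)=R_h(v\mid\{u\})-R_h(v\mid\emptyset)\le2\epsilon .$$
Since $3\epsilon<\lambda/2$, the pair $uv$ is not an edge of $\Gamma$. Thus $\Lambda_v\subseteq\mathrm{Ball}(v,r(r+4))$.

Each window therefore has bounded size, has $O(n^k)$ configurations, and meets a bounded number of other windows. Writing the objective in terms of the configuration probabilities leaves $O(n^{k+1})$ variables and $O(n)$ equations. $\square$

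## 8. Outlook

The facets found in [4] rule out a short $\mathcal H$-representation of $\mathrm{CIM}_{n,2}$. Our results show that causal discovery by linear programming does not need one when the model is stable and strongly faithful. The guarantee is theoretical, since we have not optimized the level $m$ and it is very large. For fixed $\kappa$ and $d$, the proof gives $r=O(\log(1/\gamma))$, so $m$ is polynomial in $1/\gamma$. It would be valuable to know the smallest sufficient level.

Three restrictions remain. First, the penalty is a constant. This matches the usual high-dimensional scaling $\gamma\asymp(\log n)/N$ when $N\asymp\log n$, but it does not cover the vanishing BIC penalty as $N\to\infty$. Second, we do not know whether stability can always be replaced by bounds on the spectrum of $\Sigma$, as it can for nonnegative coefficients. Third, our discrete theorem requires weak interactions. Theorem 4.4 applies to every distribution, so the last two questions reduce to the construction of local potentials.
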